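# The Complexity of Robust Voter Control in Schulze and Ranked Pairs Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Control by adding, deleting, or replacing voters is NP-complete for both Schulze and ranked pairs. These results count an attack as successful even if one further ballot would undo it. We call an attack *$r$-robust* if it survives any $r$ further ballots, and we determine how much resistance remains against such attacks.

Consider $m$ candidates and $n$ unweighted voters under Schulze, or under ranked pairs with fixed tie-breaking. Whenever an $\varepsilon n$-robust attack exists, we find a successful attack within the same limits in deterministic time $m^{O(1/\varepsilon^2)}n^{O(1)}$. This covers constructive and destructive control by adding, deleting, and replacing voters, including the exact and multimode variants. Under the exponential time hypothesis, the exponent is optimal up to a constant factor in each case.

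If robustness is instead measured by errors in the tallies, the algorithm extends to partition of voters and to every rule that is efficiently computable from polynomially many tallies. Finally, bribery separates the two rules. The algorithm still applies to Schulze, whereas ranked pairs remains NP-hard to bribe for some constant $\varepsilon>0$.

## 1 Introduction

The Schulze method [Schulze, 2011] and ranked pairs [Tideman, 1987] combine strong axiomatic properties with broad computational resistance to *electoral control*. In a control problem, a chair changes the structure of an election in order to make a candidate win (the constructive case [Bartholdi et al., 1992]) or lose (the destructive case [Hemaspaandra et al., 2007]). Parkes and Xia [2012] proved NP-completeness of control by adding or deleting voters for both rules. Maushagen et al. [2024] did the same for replacing voters and for exact multimode control by adding and deleting voters.

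Such theorems are meant to show that complexity protects an election. However, the attacks that they prove hard to find can be very fragile. In the nonunique-winner reduction of Maushagen et al. for replacing voters in Schulze elections, the intended action lets the preferred candidate just tie, and a single further ballot undoes the attack. A chair who cannot predict the turnout exactly has little use for such an action. Does resistance persist when the chair can succeed with room to spare?

We answer this question with matching upper and lower bounds. Suppose that the chair may add or remove $\ell$ of the $n$ registered and unregistered votes, and that some action survives any $r$ late ballots. We show how to find a successful action in time $m^{O(\tau)}n^{O(1)}$, where

$$\tau \;=\; 1+\Big(\frac{\ell}{r}\Big)^{2}\ln\frac{en}{\ell}. \tag{1}$$

For $r\ge\varepsilon n$ we have $\tau=O(1/\varepsilon^2)$, so the running time is polynomial for every fixed $\varepsilon>0$ (Theorem 1). The number of candidates is unbounded, the preferences are arbitrary, and the chair's limits are met exactly.

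The algorithm computes a short list of actions that approximates the effect of *every* action on all pairwise margins. Since the list does not depend on the voting rule, we also obtain a general result. For rules that are efficiently computable from polynomially many tallies, voter control is polynomial-time solvable whenever some action tolerates an error of $\varepsilon n$ in each tally, for fixed $\varepsilon$ (Theorem 2). This applies to Condorcet, Copeland, maximin, Bucklin, and fallback voting, among others.

For Schulze and ranked pairs, the exponent $1/\varepsilon^2$ is optimal under the exponential time hypothesis (ETH). Under its strong version (SETH), so is the dependence of (1) on the two ratios $\ell/r$ and $n/\ell$ (Theorem 3). Bribery is NP-complete for both rules, but robust bribery tells them apart (Theorems 1 and 4). Table 1 gives an overview.

| Type | Standard problem | Schulze, $r=\varepsilon n$ | Ranked pairs, $r=\varepsilon n$ |
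|---|---|---|---|
| AV, DV | NP-c.$^\spadesuit$ | $(mn)^{\Theta(1/\varepsilon^2)}$ | $(mn)^{\Theta(1/\varepsilon^2)}$ |
| RV, exact AV+DV | NP-c.$^\diamondsuit$ | $(mn)^{\Theta(1/\varepsilon^2)}$ | $(mn)^{\Theta(1/\varepsilon^2)}$ |
| B, AV+DV+B | NP-c.$^\spadesuit$ | $(mn)^{\Theta(1/\varepsilon^2)}$ | NP-hard for a constant $\varepsilon$ |

*Table 1: Adding (AV), deleting (DV), replacing (RV), and bribing (B) voters. The last two columns are new. They give the time needed to find a successful action when an $r$-robust one exists, for constructive and destructive goals in both winner models. Lower bounds on exponents assume ETH. Results marked $\spadesuit$ follow from Parkes and Xia [2012], and those marked $\diamondsuit$ are from Maushagen et al. [2024].*

**Related Work:** Replacement and multimode control are due to Loreggia et al. [2015] and Faliszewski et al. [2011a], respectively. Menton and Singh [2013] showed that Schulze resists partition of voters. Broad resistance to voter control is also known for Copeland [Faliszewski et al., 2009] and for Bucklin and fallback voting [Erdélyi et al., 2015]. Known ways around resistance bound the number of candidates [Hemaspaandra et al., 2013] or restrict the preferences [Faliszewski et al., 2011b]. Relaxing the chair's limit need not help, as Bui et al. [2025] prove that constructive voter control is inapproximable already for Condorcet voting.

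Our notion of robustness is a variant of the margin of victory, which is hard to compute for ranked pairs [Xia, 2012] and Schulze [Reisch et al., 2014]. Bhattacharyya and Dey [2021] assume a margin of $\varepsilon n$ in order to predict winners from samples. We assume such a margin only for the unknown outcome of some attack. The question of whether hardness survives a stability assumption is in the spirit of Bilu and Linial [2012].

Approximating an action by a small sample of its votes, as in Althöfer [1994], leads to a list of quasi-polynomial size. To get polynomial size, we use the iterative argument behind the regularity lemmas of Frieze and Kannan [1999] and Trevisan et al. [2009], with an entropy potential (compare Lee [2017]). To our knowledge, this argument has not been applied to electoral control before.

## 2 Preliminaries

An *election* $(C,V)$ consists of a set $C$ of $m\ge2$ candidates and a list $V$ of unweighted votes, each a linear order over $C$. Let $v(a,b)=1$ if vote $v$ ranks $a$ above $b$, and $v(a,b)=-1$ if it ranks $b$ above $a$. The *margins* are $D_V(a,b)=\sum_{v\in V}v(a,b)$.

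More generally, a *margin matrix* is any real antisymmetric matrix $M$ indexed by $C$. We write $\|M\|=\max_{a,b}|M(a,b)|$. The *weighted majority graph* (WMG) of $M$ has an edge $(a,b)$ of weight $M(a,b)$ for all $a\ne b$. We write $[N]=\{1,\dots,N\}$.

**Schulze:** The *strength* of a path is its smallest edge weight, and $P_M(a,b)$ is the largest strength of a path from $a$ to $b$. Candidate $c$ wins if $P_M(c,a)\ge P_M(a,c)$ for all $a\neq c$. A winner always exists [Schulze, 2011].

**Ranked pairs:** The edges are processed by nonincreasing weight, with ties resolved by an arbitrary fixed, efficiently computable order. An edge is *locked* unless it closes a cycle with the edges locked before. The locked edges form a linear order, and its first candidate wins.

The chair is given a list $V$ of registered votes and a list $U$ of unregistered votes. Let $n=|V|+|U|$. An *action* adds some votes from $U$, deletes some votes from $V$, and then bribes (that is, rewrites) some of the votes present.

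A *control type* allows a nonempty subset of the three prongs AV, DV, and B. An action is *admissible* if the numbers of added, deleted, and bribed votes are at most given limits $\ell_{AV},\ell_{DV},\ell_B$, where a prong that is not allowed has limit zero. In the *exact* variants, these numbers must equal the limits. Replacing voters (RV) is AV+DV with $\ell_{AV}=\ell_{DV}$ and the requirement that equally many votes are added and deleted. We put $\ell=\min\{n,\ell_{AV}+\ell_{DV}+\ell_B\}$ and assume $\ell\ge1$.

The *constructive* goal is that a distinguished candidate is a winner (in the *nonunique-winner model*) or the only winner (in the *unique-winner model*). The *destructive* goals are the negations of these two. In the constructive case, we call all candidates except the distinguished one *bad*. In the destructive case, only the distinguished candidate is bad. Each of the four goals holds if no bad candidate wins, and fails if a bad candidate is the only winner.

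An action is *successful* if the goal holds in the resulting election. It is *$r$-robust* if the goal holds after any list of at most $r$ further votes is appended to that election. These *late ballots* are arbitrary linear orders. For a voting rule $\mathcal E$, a control type, and a goal, we study the following problem.

> **$\mathcal E$-Robust Voter Control**
>
> **Given:** Candidates $C$, lists $V$ and $U$, a distinguished candidate, the limits, and an integer $r$ with $1\le r\le n$.
>
> **Task:** If an $r$-robust admissible action exists, output a successful admissible action.

An algorithm for this task decides the standard control problem on all instances except those where control is possible but every successful action can be undone by $r$ ballots.

To construct elections, we use a standard extension of the technique of McGarvey [1953] (see Bachmeier et al. [2019]). A *star forest* $F$ is a union of vertex-disjoint stars, each directed entirely away from or entirely toward its center. Candidates not touched by $F$ count as trivial stars.

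The *pair of votes for $F$* is defined as follows. The first vote lists the stars as consecutive blocks, in any order we choose. The center comes first in an out-star and last in an in-star. The second vote reverses the order of the blocks and of the leaves in each block, and keeps each center on the same side of its leaves. Together, the two votes give margin $2$ to each edge of $F$ and margin $0$ to all pairs not joined in $F$.

## 3 Late Ballots Are as Strong as Arbitrary Errors in the Margins

Late ballots must be transitive, so they cannot change the margins independently of each other. We first show that, under our two rules, they can nevertheless elect anyone whom independent changes can elect. The lemma is a quantitative form of resolvability. Its proof adapts ideas from Schulze [2011] and Gaspers et al. [2013] for the first rule, and from Zavist and Tideman [1989] for the second.

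**Lemma 1.** *Let $c$ be a Schulze (respectively, ranked pairs) winner of a margin matrix $M'$, and let $M$ be a margin matrix with $\|M-M'\|<r$. Then there is a vote $\pi$ such that $c$ is the only Schulze (respectively, ranked pairs) winner of $M+r\pi$.*

*Proof.* Given $\pi$, call an edge $(a,b)$ *forward* if $\pi$ ranks $a$ above $b$, and *backward* otherwise. Let $M''=M+r\pi$. Every forward edge is strictly heavier in $M''$ than in $M'$, and every backward edge is strictly lighter.

For ranked pairs, let $\pi$ be the order locked for $M'$. Each backward edge $(b,a)$ was rejected, so there is a path of forward edges from $a$ to $b$ whose $M'$-weights are at least $M'(b,a)$. In $M''$, all edges of this path are strictly heavier than $(b,a)$. By induction along the processing order for $M''$, every forward edge is locked and every backward edge is rejected. Thus $c$ wins.

For Schulze, let $t(c)=\infty$ and $t(x)=P_{M'}(x,c)$ for $x\ne c$. For all $a\ne b$,

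$$t(a)\ge\min\{M'(a,b),\,t(b)\}. \tag{2}$$

We build $\pi$ from the top, starting with $c$. Among the candidates not yet placed, let $x$ maximize $t$. Since $c$ wins, some path from $c$ to $x$ has strength at least $t(x)$. Let $y$ be the first unplaced candidate on this path. Applying (2) along the rest of the path gives $t(y)\ge t(x)$, so $t(y)=t(x)$. Place $y$ next.

Now $t$ is nonincreasing along $\pi$, and every $y\ne c$ has an incoming forward edge of $M'$-weight at least $t(y)$. By induction, $y$ is reached from $c$ by a forward path of $M'$-strength at least $t(y)$. Hence $P_{M''}(c,y)>t(y)$.

Conversely, every path from $y$ to $c$ contains an edge $(a,b)$ with $t(a)\le t(y)<t(b)$. This edge is backward, and (2) gives $M'(a,b)\le t(a)$. Hence $P_{M''}(y,c)<t(y)$, and $c$ is the only winner. ∎

**Corollary 1.** *Under Schulze or ranked pairs, let an $r$-robust action produce the margin matrix $M$. Then no bad candidate wins any margin matrix $M'$ with $\|M-M'\|<r$.*

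*Proof.* Otherwise, by Lemma 1, $r$ late ballots would make a bad candidate the only winner. ∎

## 4 Schulze and Ranked Pairs Are Vulnerable to Robust Voter Control

In this section, we prove the following result. Recall the definition of $\tau$ in (1).

**Theorem 1.** *For each of the four goals, Robust Voter Control is solvable in deterministic time $m^{O(\tau)}n^{O(1)}$*

1. *for Schulze and ranked pairs, for the types AV, DV, RV, and AV+DV, exact or not, and*
2. *for Schulze, also for all types that include bribery, exact or not.*

*If $r\ge\varepsilon n$, this time is $m^{O(1/\varepsilon^2)}n^{O(1)}$. For Schulze without bribery, the algorithm can moreover return an $\lfloor r/2\rfloor$-robust action.*

The main step is to approximate all sublists of a given size by a few of them. For $g\in\mathbb R^n$ and $X\subseteq[n]$, write $g(X)=\sum_{i\in X}g_i$.

**Lemma 2.** *Suppose we are given $N\ge2$ vectors in $\{-1,1\}^n$, an integer $k\in[n]$, and a rational $s>0$ of bit length $O(\log n)$. Let $\sigma=1+(k/s)^2\ln(en/k)$. In deterministic time $N^{O(\sigma)}n^{O(1)}$, we can compute a family $\mathcal F$ of $k$-element subsets of $[n]$ with the following property. For every $k$-element set $X\subseteq[n]$, some $\tilde X\in\mathcal F$ satisfies $|g(X)-g(\tilde X)|\le s$ for all given vectors $g$.*

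*Proof.* If $k=n$ or $s\ge2k$, any single $k$-element set suffices. So assume $k<n$ and $s<2k$. Let $G$ be the list consisting of the given vectors, the all-ones vector, and the negatives of all these. Put

$$\rho=\frac s4,\qquad \lambda=1+\frac{\rho}{4k},\qquad \eta=\ln\lambda,\qquad T=10\Big(\frac k\rho\Big)^2\ln\frac{en}{k}.$$

Then $\rho/(5k)\le\eta\le\rho/(4k)\le1/8$ and $T=O(\sigma)$. We distinguish two cases.

**Case 1: $\ln|G|>\eta\rho/2$.** Then $\ln|G|>\rho^2/(10k)$, and therefore $\binom nk\le(en/k)^k\le|G|^T$. We output all $k$-element sets.

**Case 2: $\ln|G|\le\eta\rho/2$.** For $\theta\in\mathbb Z^n$, let $Y_\theta$ be the random set that contains each $i\in[n]$ independently with probability

$$x_i=\frac{k\lambda^{\theta_i}}{n-k+k\lambda^{\theta_i}}.$$

For $g\in G$, let $Z_\theta(g)=\mathbb E\,\lambda^{g(Y_\theta)}=\prod_i(1-x_i+x_i\lambda^{g_i})$. The probability of a set $X$ is proportional to $(k/(n-k))^{|X|}\lambda^{\theta(X)}$. Hence

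$$\Pr[Y_{\theta+g}=X]=\Pr[Y_\theta=X]\cdot\frac{\lambda^{g(X)}}{Z_\theta(g)}. \tag{3}$$

Using $\ln(1+u)\le u$, and $e^u\le1+u+u^2$ for $|u|\le1$, we also get

$$\ln Z_\theta(g)\le\eta\,\mathbb E\,g(Y_\theta)+\eta^2\,\mathbb E|Y_\theta|. \tag{4}$$

Fix a $k$-element set $X$, and let

$$\Delta(\theta)=\max_{g\in G}\big(g(X)-\mathbb E\,g(Y_\theta)\big).$$

Since $G$ is closed under negation, $\Delta(\theta)$ bounds all these differences in absolute value. In particular, $\mathbb E|Y_\theta|\le k+\Delta(\theta)$.

We claim that $\Delta(\theta)\le\rho$ for some sum $\theta$ of at most $T$ members of $G$, with repetitions allowed. Start with $\theta=0$, where

$$\Pr[Y_0=X]=(k/n)^k(1-k/n)^{n-k}\ge(k/(en))^k.$$

As long as $\Delta=\Delta(\theta)$ exceeds $\rho$, add a vector $g$ attaining the maximum to $\theta$. By (3) and (4), this increases $\ln\Pr[Y_\theta=X]$ by at least

$$\eta\Delta-\eta^2(k+\Delta)\;\ge\;\eta\Big(\frac{7\Delta}{8}-\frac\rho4\Big)\;\ge\;\frac{\eta\rho}{2}\;\ge\;\frac{\rho^2}{10k}.$$

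This logarithm is initially at least $-k\ln(en/k)$ and never exceeds $0$. So there are at most $T$ steps, which proves the claim.

The algorithm enumerates all sums $\theta$ of at most $T$ members of $G$. It rounds each $Y_\theta$ by the method of conditional expectations [Raghavan, 1988], applied to

$$\Psi(Y)=\sum_{g\in G}\lambda^{g(Y)}/Z_\theta(g).$$

We have $\mathbb E\,\Psi(Y_\theta)=|G|$. Decide for $i=1,\dots,n$ in turn whether $i\in Y$, never letting the conditional expectation of $\Psi$ increase. This yields a set $Y$ with $\Psi(Y)\le|G|$. Add or remove arbitrary elements of $Y$ until it has size $k$, and put the result into $\mathcal F$.

Each conditional expectation is a sum of $|G|$ explicit products of rationals. The assumption of Case 2 gives $(k/\rho)^2=O(k)$ and thus $T=O(n)$, so all numbers have polynomial bit length. The running time is therefore as claimed.

Finally, consider a sum $\theta$ with $\Delta(\theta)\le\rho$, and its set $Y$. Every $g\in G$ satisfies $\lambda^{g(Y)}\le|G|\,Z_\theta(g)$. By (4),

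$$g(Y)\le\mathbb E\,g(Y_\theta)+\frac{\ln|G|}{\eta}+\eta(k+\rho)\le\mathbb E\,g(Y_\theta)+\rho\le g(X)+2\rho.$$

Applying this also to $-g$ gives $|g(Y)-g(X)|\le2\rho$. In particular, $|Y|$ differs from $k$ by at most $2\rho$. Correcting the size changes each $g(Y)$ by at most another $2\rho$, so the total error is at most $4\rho=s$. ∎

For Schulze, we also use that *constructive coalitional manipulation* is in P in both winner models [Gaspers et al., 2013; Müller and Kosub, 2020]. That is, given an election, a candidate $c$, and a number $b$ in unary, one can find in polynomial time $b$ further votes that make $c$ a winner (or the only winner), if such votes exist.

*Proof of Theorem 1.* For a list of votes, each pair $(a,a')$ of distinct candidates defines the vector of all values $v(a,a')$. Apply Lemma 2 to these vectors with $s=r/8$, separately for $V$ and $U$ and for each possible size $k\le\ell$. For $k=0$, take just the empty list.

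The function $k^2\ln(en/k)$ is increasing on $(0,n]$. Hence all families are computed in time $m^{O(\tau)}n^{O(1)}$, and $\tau\le1+(n/r)^2$.

Suppose an $r$-robust admissible action exists. Let $X\subseteq V$ be the registered votes that it deletes or bribes, $Y\subseteq U$ the votes that it adds and does not bribe, and $W$ the list of the $b$ rewritten votes. The resulting margin matrix is

$$M=D_V-D_X+D_Y+D_W.$$

Our families contain $\tilde X\subseteq V$ and $\tilde Y\subseteq U$, of the same sizes as $X$ and $Y$, such that $\tilde M=D_V-D_{\tilde X}+D_{\tilde Y}$ satisfies

$$\|\tilde M+D_W-M\|\le r/4. \tag{5}$$

First let $b=0$. Deleting $\tilde X$ and adding $\tilde Y$ is admissible, since admissibility depends only on the sizes. This action is successful by (5) and Corollary 1. So the algorithm finds a successful action by evaluating all pairs of listed sets of admissible sizes.

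For Schulze, the manipulation algorithm also lets us test whether at most $\lfloor r/2\rfloor$ late ballots can make some bad candidate a winner. If they cannot, the action is $\lfloor r/2\rfloor$-robust. By Corollary 1, the pair $(\tilde X,\tilde Y)$ passes this test, because $r/4+r/2<r$.

Now let $b\ge1$, and let the rule be Schulze. The matrix

$$M'=\tilde M+\Big(1-\frac1{4b}\Big)D_W$$

has distance at most $r/4+1/4<r$ from $M$. By Corollary 1, it has a winner $c$ that is not bad. Since $\|M'-\tilde M\|<b$, Lemma 1 shows that some $b$ votes, added to $\tilde M$, make $c$ the only winner. The manipulation algorithm finds such votes.

The resulting election can be produced by an admissible action. Split $\tilde X$ into deleted and bribed votes in the same numbers as $X$. Add $\tilde Y$, and add and bribe as many further members of $U$ as the original action did. The algorithm tries all of the polynomially many admissible choices of these numbers, all listed pairs of the corresponding sizes, and all candidates $c$ that are not bad. ∎

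Lemma 2 is not specific to pairwise margins. A *tally* is given by a polynomial-time decidable yes/no question about a single ballot, and its value is the number of yes answers minus the number of no answers. Call a rule *tally-based* if its winners are computable in polynomial time from the number of ballots and an efficiently constructible list of $m^{O(1)}$ tallies. Examples are:

- Schulze, ranked pairs, Condorcet, Copeland, and maximin ("is $a$ above $b$?");
- Bucklin and efficiently computable scoring rules ("is $a$ among the first $j$?");
- approval ("is $a$ approved?") and fallback voting ("is $a$ approved and among the first $j$?").

An action is *$r$-stable* if the goal holds for every list of ballots that has the same length as the resulting list and differs from it by at most $r$ in each tally.

In control by *partition of voters*, the chair splits $V$ into two lists $V_1$ and $V_2$. The winners of the two subelections enter a runoff with votes $V$, where tied winners are either all promoted or all eliminated. A partition is $r$-stable if the goal holds whenever both lists are perturbed in the above way in the first round. For this type we put $\ell=n$.

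**Theorem 2.** *Consider a tally-based rule, any of the four goals, and one of the types AV, DV, RV, AV+DV (exact or not) or partition of voters (with either treatment of ties). If an $r$-stable admissible action exists, then a successful admissible action can be found in deterministic time $m^{O(\tau)}n^{O(1)}$.*

*Proof.* Apply Lemma 2 with $s=r/2$ to the vectors of answers, for $V$ and $U$ and all sizes up to $\ell$. Replacing the deleted and the added votes of an $r$-stable action by their approximations preserves admissibility and changes each tally by at most $r$. The new action is therefore successful. For a partition, replace $V_1$ by its approximation. The tallies of the complement then change by the same absolute amounts. In both cases it suffices to evaluate all listed actions. ∎

## 5 The Exponent Is Optimal

We now show that Schulze and ranked pairs retain as much resistance as Theorem 1 permits.

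**Theorem 3.** *Fix Schulze or ranked pairs, any of the four goals, and either RV or any nonempty combination of AV, DV, and B, exact or not.*

1. *Under ETH, Robust Voter Control cannot be solved in time $f(\lceil1/\varepsilon\rceil)\,(mn)^{o(1/\varepsilon^2)}$, where $\varepsilon=r/n$, for any computable function $f$.*
2. *Under SETH, there is a constant $c>0$ such that, for all sufficiently large constants $A$ and $B$, the instances with $\ell/r\le A$ and $n/\ell\le B$ cannot be solved in time $O\big((mn)^{cA^2\ln B}\big)$.*

Theorem 1, where it applies, solves the instances of the second statement in time $m^{O(A^2\ln B)}n^{O(1)}$.

We use the following result of Karthik et al. [2019]. Let $F$ be any computable function. Given an $N$-vertex graph that has a dominating set of size $K$, consider the task of finding a dominating set of size at most $F(K)$. Under ETH, this is impossible in time $T(K)N^{o(K)}$ for any computable $T$. Under SETH, it is impossible in time $O(N^{K-\delta})$ for any fixed $K\ge2$ and $\delta>0$.

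In our reduction, each vertex of the graph corresponds to a question on which the voters are split, and these questions are nearly independent. The chair can noticeably shift the answers to any $K$ of them at once. By near-orthogonality, no action can shift more than $2^{O(K)}$ of them.

**Lemma 3.** *Fix a rule, goal, and type as in Theorem 3. Let $H$ be a graph on $[N]$, let $\alpha,q\ge1$ be integers with $q$ odd, and let $K=\alpha q\le N$. In time $(2^KN)^{O(1)}$, one can construct an instance with $\ell/r=\Theta(\sqrt q)$ and $n/\ell=\Theta(2^\alpha)$ such that*

1. *if $H$ has a dominating set of size at most $K$, then there is an $r$-robust admissible action, and*
2. *from any successful admissible action, one can compute in polynomial time a dominating set of size at most $2^{K+9}$.*

*All hidden constants are absolute.*

*Proof.* **Sign vectors.** Naor and Naor [1993] construct, in time polynomial in $N/\delta$, a list $\Omega$ of vectors in $\{-1,1\}^N$ in which the product of any nonempty set of coordinates has an average of absolute value at most $\delta$. Take $\delta=1/(2^{K+1}N)$. By repeating the list, we may assume $|\Omega|=2^{K+1}w$ for a multiple $w$ of $8$. Let $R$ be the list containing $\omega$ and $-\omega$ for each entry $\omega$ of $\Omega$. Put

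$$k=2^{K-\alpha}w,\qquad \mu=2^{-(q-1)}\binom{q-1}{(q-1)/2},\qquad r=\frac{\mu k}{8}.$$

Then $|R|=2^{\alpha+2}k$, and $r$ is an integer. The standard bounds on central binomial coefficients give $1/\sqrt{2q}\le\mu\le1/\sqrt q$. We need two properties of $R$.

**(P1)** *For every $J\subseteq[N]$ of size $K$, there are disjoint sublists $R_1,R_2\subseteq R$ of size $k$ such that $\sum_{\omega\in R_i}\omega_j=8r$ for $i\in\{1,2\}$ and all $j\in J$.*

Expanding the indicator of a sign pattern on $J$ into products of coordinates shows that the pattern has frequency at least $2^{-K}-\delta\ge2^{-K-1}$ in $\Omega$. So every pattern occurs at least $2w$ times in $R$. Split $J$ into $\alpha$ blocks of size $q$. Exactly $2^{K-\alpha}$ patterns have a positive sum in every block. Put $w$ occurrences of each of them into $R_1$, and $w$ others into $R_2$. The average of a coordinate over these patterns equals the probability that $q-1$ uniform signs sum to zero, which is $\mu$. Since $\mu k=8r$, this proves (P1).

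**(P2)** *Every $f\colon R\to\mathbb R$ satisfies $\sum_{j\in[N]}\big(\sum_{\omega\in R}f(\omega)\,\omega_j\big)^2\le2|R|\sum_{\omega\in R}f(\omega)^2$.*

The Gram matrix of the $N$ coordinate functions on $R$ has diagonal entries $|R|$, and its other entries have absolute value at most $|R|/N$. Its largest eigenvalue is therefore at most $2|R|$, which proves (P2).

**The WMG.** Give every allowed prong the limit $k$, and put

$$L=10k,\qquad \beta=\ell_{AV}+\ell_{DV}+3\ell_B+4r.$$

The number $\beta$ is even and at most $5.5k$. The candidates are $d$, $z$, $h$, and two candidates $x_{u,j}$ and $y_{u,j}$ for each $u\in[N]$ and each $j$ in the closed neighborhood of $u$. If this neighborhood is $\{j_1,\dots,j_t\}$, let $Q_u$ be the path

$$d\to x_{u,j_1}\to y_{u,j_1}\to x_{u,j_2}\to\cdots\to x_{u,j_t}\to y_{u,j_t}\to z.$$

We call $(x_{u,j},y_{u,j})$ a *switch with label $j$*, and we call the other edges of these paths *links*. The *hub edges* are all edges $(h,x_{u,j})$ and $(h,y_{u,j})$, together with $(z,h)$ for Schulze or $(h,z)$ for ranked pairs. The registered votes will produce the following margins, with all other pairs tied.

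| edges | hub edges | links | switches | $(z,d)$ | $(d,h)$ |
|---|---|---|---|---|---|
| margin | $8L$ | $6L$ | $4L$ | $4L-\beta$ | $2L$ |

Let $p=z$ for Schulze and $p=h$ for ranked pairs. The distinguished candidate is $p$ in the constructive case and $d$ in the destructive case.

**The votes.** For a switch $e$ and a vote $v$, let $\gamma_e(v)=v(z,d)-v(e)$, and extend $\gamma_e$ to lists by summation. According to the table, we will have $\gamma_e(V)=-\beta$.

For each $\omega\in\Omega$, let $v_\omega$ be a vote that ranks $d$ immediately above $z$, and that ranks $x_{u,j}$ above $y_{u,j}$ exactly if $\omega_j=1$. For the corresponding entry $-\omega$ of $R$, let $v_{-\omega}$ be the reverse of $v_\omega$, except that $d$ stays above $z$. These $|R|$ votes are registered. They contribute $|R|$ to the margin of $(d,z)$ and cancel on all other pairs. For every $\omega\in R$ and every switch $e$ with label $j$,

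$$\gamma_e(v_\omega)=-1-\omega_j. \tag{6}$$

If adding voters is allowed, $U$ consists of the reverses of the votes $v_\omega$, $\omega\in R$. Otherwise $U$ is empty.

The remaining registered votes are called *frame votes*. We construct them so that

$$\gamma_e(v)\ge0\quad\text{for every frame vote $v$ and every switch $e$.} \tag{7}$$

Let $E_0$ be the matching that consists of $(z,d)$ and all switches. Take $2L$ copies of the pair of votes for $E_0$, and $(|R|-\beta)/2$ copies of the pair for $\{(z,d)\}$. The latter number is positive because $|R|\ge8k$. This gives $E_0$ the required margins. All these votes rank $z$ above $d$, so they satisfy (7).

The other edges in the table split into seven star forests:

- the links leaving $d$, the links entering $z$, and the remaining links;
- the edges $(h,x_{u,j})$, the edges $(h,y_{u,j})$, and the hub edge between $h$ and $z$;
- the edge $(d,h)$.

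In each of the seven cases, contracting the stars leaves $E_0$ without loops or cycles. For the remaining links, the contraction turns $E_0$ into disjoint paths. In the other cases there is only one nontrivial star, it contains no edge of $E_0$, and every candidate outside it meets at most one edge of $E_0$.

We can thus order the stars so that the first vote of the pair agrees with all edges of $E_0$ and the second vote agrees with none. Both votes then have $\gamma_e=0$ for all $e$. Take as many copies of these pairs as the table requires.

There are $O(L+|R|)$ votes in total, so $n=\Theta(2^\alpha k)$. Since $k\le\ell\le3k$ and $k/r=8/\mu$, the two ratios are as claimed.

**The winner.** An admissible action followed by at most $r$ late ballots changes each margin by at most $4k+r$, and $4k+r+\beta<L$. Afterwards, the weights therefore lie in $(7L,9L)$ for hub edges, in $(5L,7L)$ for links, in $(3L,5L)$ for $E_0$, and in $(L,3L)$ for $(d,h)$. All other edges weigh less than $L$. We claim the following about such an election.

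**(a)** *If every path $Q_u$ has a switch $e$ with $\gamma_e>0$, then $p$ is the only winner.*

**(b)** *If all switches $e$ of some path $Q_u$ have $\gamma_e<0$, then $d$ is the only winner.*

Here $\gamma_e>0$ means that $e$ is lighter than $(z,d)$. Note that the paths $Q_u$ are the only simple paths from $d$ to $z$ of strength greater than $3L$.

For Schulze, $z$ reaches every candidate other than $d$ along hub edges, and all edges entering $z$ weigh less than $7L$. So only $z$ and $d$ can win. All edges entering $d$ other than $(z,d)$ weigh less than $L$, so $P(z,d)$ equals the weight of $(z,d)$. Hence $P(d,z)<P(z,d)$ in case (a), and $P(d,z)>P(z,d)$ in case (b).

For ranked pairs, the hub edges, links, and switches form an acyclic graph, so all edges processed before $(z,d)$ are locked. In case (a), no path $Q_u$ is complete at that time, and $(z,d)$ is locked. Then $h$ reaches every candidate along locked edges and wins. In case (b), the edge $(z,d)$ is rejected. No locked edge enters $d$ when $(d,h)$ is processed, so $(d,h)$ is locked. Then $d$ reaches every candidate and wins. This proves (a) and (b).

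**From a dominating set to an action.** Let $J$ be a dominating set, padded to size $K$, and take $R_1$ and $R_2$ from (P1). Carry out those of the following steps that the control type allows:

- Add the reverses of the votes $v_\omega$, $\omega\in R_1$.
- Delete the votes $v_\omega$, $\omega\in R_1$.
- Bribe the votes $v_\omega$, $\omega\in R_2$, to rank $z$ above $d$ and every $y_{u,j}$ above $x_{u,j}$.

This action meets all limits exactly. Let $e$ be a switch with a label in $J$. By (6) and (P1), the three steps raise $\gamma_e$ by $k+8r$, $k+8r$, and $3k+8r$, respectively. At least one step is carried out, so $\gamma_e$ rises from $-\beta$ to at least $4r$. Late ballots lower it by at most $2r$. Since $J$ is dominating, every $Q_u$ contains such a switch. By (a), the action is $r$-robust.

**From an action to a dominating set.** Consider a successful admissible action. Let $J$ be the set of labels of the switches with $\gamma_e\ge0$ in the resulting election. By (b), every $Q_u$ contains such a switch, so $J$ is a dominating set.

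For $\omega\in R$, let $f(\omega)\in\{0,1,2\}$ count how many of the following two events occur: $v_\omega$ is deleted or bribed; the reverse of $v_\omega$ is added and not bribed. Then

$$\sum_\omega f(\omega)\le\ell_{AV}+\ell_{DV}+\ell_B\le3k,\qquad\text{and so}\qquad\sum_\omega f(\omega)^2\le6k.$$

By (7), removing a frame vote never raises $\gamma_e$. Each rewritten vote contributes at most $2$. By (6), the final value for a switch $e$ with label $j$ thus satisfies

$$\gamma_e\le-\beta+2\ell_B+\sum_\omega f(\omega)(1+\omega_j)\le-4r+\sum_\omega f(\omega)\,\omega_j.$$

Hence $\sum_\omega f(\omega)\,\omega_j\ge4r$ for all $j\in J$. Now (P2) gives $16r^2|J|\le2|R|\cdot6k=48\cdot2^\alpha k^2$. Since $16r^2=\mu^2k^2/4\ge k^2/(8q)$, we obtain $|J|\le384\cdot2^\alpha q\le2^{K+9}$. ∎

*Proof of Theorem 3.* For the first statement, let $H$ have a dominating set of size $K$, where we may assume $K<N$. Apply Lemma 3 with $\alpha=1$ and the odd number $q\in\{K,K+1\}$. Then $1/\varepsilon^2=(n/r)^2=\Theta(K)$ and $mn\le(2^KN)^{O(1)}$. An algorithm with the stated running time would find a dominating set of size at most $2^{K+10}$ in time $T(K)N^{o(K)}$ for a computable $T$. This contradicts ETH.

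For the second statement, we can choose an odd $q=\Theta(A^2)$ and an $\alpha=\Theta(\ln B)$ such that the instances of Lemma 3 satisfy $\ell/r\le A$ and $n/\ell\le B$. Then $K=\alpha q=\Theta(A^2\ln B)$ is a constant. Both $mn$ and the time spent in the reduction are $O(N^{c_0})$ for an absolute constant $c_0$. For large $A$ and $B$, we have $c_0\le K/2$. For a small enough absolute constant $c$, we also have $c_0\,cA^2\ln B\le K/2$. An algorithm with the stated running time would then find a dominating set of size at most $2^{K+9}$ in time $O(N^{K/2})$. This contradicts SETH. ∎

## 6 Ranked Pairs Resists Robust Bribery

Theorem 1 covers bribery only for Schulze. We show that this restriction is necessary unless $\mathrm P=\mathrm{NP}$. As in earlier hardness proofs for ranked pairs [Xia et al., 2009; Brill and Fischer, 2012], the order of nearly tied edges encodes a truth assignment. In our construction, the briber can separate these edges by a constant fraction of the electorate.

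**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that the following holds for bribery in ranked pairs elections, exact or not, and for each of the four goals. It is NP-hard to distinguish instances that have an $r$-robust admissible action with $r\ge\varepsilon_0n$ from instances that have no successful admissible action.*

*Proof.* Satisfiability is NP-complete for formulas $\varphi$ with three literals per clause and at most four occurrences per variable [Tovey, 1984]. Fix any integer $r\ge1$, and let $\ell_B=2r$ and $L=6r$.

The candidates are $d$, $z$, $h$, two candidates $x_\lambda,y_\lambda$ for each literal $\lambda$, and two candidates $a_j,b_j$ for each clause $j$. The distinguished candidate is $h$ in the constructive case and $d$ in the destructive case. The *heavy edges* are

- $(h,c)$ for all $c\notin\{h,d\}$,
- $(d,b_j)$ and $(a_j,z)$ for all clauses $j$,
- $(a_j,x_\lambda)$ and $(y_\lambda,b_j)$ whenever $\lambda$ occurs in clause $j$, and
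- $(y_\lambda,x_{\neg\lambda})$ for all literals $\lambda$.

We prescribe the following margins, with all other pairs tied.

| edges | heavy edges | literal edges $(x_\lambda,y_\lambda)$ | clause edges $(b_j,a_j)$ | $(z,d)$ | $(d,h)$ |
|---|---|---|---|---|---|
| margin | $10L$ | $8L$ | $6L$ | $4L$ | $2L$ |

The edges that meet $\{d,z,h\}$ form a constant number of stars. The other edges form a graph of bounded degree, which splits into a constant number of matchings. Hence $O(L)$ votes realize these margins. We add $2r$ *padding votes*, namely $r$ copies of an arbitrary vote and $r$ copies of its reverse. Then $n=O(r)$ with an absolute constant, which determines $\varepsilon_0$.

A bribery and at most $r$ late ballots change each margin by at most $5r<L$. So the five classes are processed in the order of the table, before all other edges.

The heavy edges form an acyclic graph and are all locked. Together with the literal edges, the only cycles they form are

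$$x_\lambda\to y_\lambda\to x_{\neg\lambda}\to y_{\neg\lambda}\to x_\lambda.$$

Thus exactly one literal edge per variable is locked, namely the one processed first. Let its literal be true. This defines a truth assignment.

Now consider the clause edges. As long as none of them is locked, there is a locked path from $a_j$ to $b_j$ if and only if clause $j$ contains a true literal. Indeed, such a path must start with an edge $(a_j,x_\lambda)$, and it can leave $x_\lambda$ only by the literal edge. Conversely, a true literal $\lambda$ of the clause gives the path $a_j\to x_\lambda\to y_\lambda\to b_j$.

If the assignment satisfies $\varphi$, all clause edges are therefore rejected. Then $d$ reaches only the candidates $b_j$, so $(z,d)$ is locked and $h$ wins. Otherwise, the edge of the first unsatisfied clause $j$ to be processed is locked. The path $d\to b_j\to a_j\to z$ causes $(z,d)$ to be rejected, so $(d,h)$ is locked and $d$ wins.

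If $\varphi$ is unsatisfiable, it follows that $d$ wins after every admissible action. If $\varphi$ has a satisfying assignment, bribe the $2r$ padding votes to rank $x_\lambda$ above $y_\lambda$ exactly for the true literals $\lambda$. Each true literal's edge then outweighs that of its negation by $4r$, and $r$ late ballots reduce this lead by at most $2r$. Hence $h$ wins in every case, and the action is $r$-robust. ∎

## 7 Conclusion and Future Work

We have determined how strongly Schulze and ranked pairs resist adding, deleting, and replacing voters when some attack survives $\varepsilon n$ late ballots. For every fixed $\varepsilon>0$, a successful attack can be found in polynomial time. Under ETH, the degree of the polynomial must grow like $1/\varepsilon^2$. The algorithm is therefore not practical for small $\varepsilon$, and the lower bound shows that the two rules offer some worst-case protection even against attacks that are not fragile. Against bribery, ranked pairs remains NP-hard at a constant level of robustness, while Schulze does not unless $\mathrm P=\mathrm{NP}$.

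Several questions remain. For partition of voters, we proved only an upper bound, under the assumption of stability. Our algorithm does not address control of the candidate set. It also does not directly apply to rules such as instant-runoff voting, whose natural description uses exponentially many tallies.

## Ethical Statement

This paper contains algorithms for attacking elections. They serve to measure how much protection the known hardness results give. We consider this information useful to organizations that choose a voting rule partly because of its resistance to control.
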